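# How Many Solutions Can Appear When Monitoring a Constrained Normal Mixture?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A normal mixture can be fitted by maximum likelihood under a bound $c$ on the ratio of the covariance eigenvalues. It has been proposed to vary $c$ and inspect the essentially different fits, which are expected to be few. We determine how many there can be in the worst case, for two components and large dimension $p$, with $c$ confined to any fixed nondegenerate compact interval in $(1,\infty)$. For suitable large data sets, the global maximizers follow, as closely as desired, any prescribed continuous curve in the orthogonal group of order $\lfloor p/2\rfloor$. Consequently, for small tolerances $\varepsilon$, the largest number of pairwise $\varepsilon$-different fits is $\exp(\Theta(p^2\log(1/\varepsilon)))$. Up to a constant in the exponent, this is the same as for the class of all two-component normal mixtures. For every $\varepsilon<1/2$ and large even $p$, we also construct at most $4p^3$ observations with exponentially many $\varepsilon$-different fits at which the constraint is inactive.

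*Keywords:* Normal mixtures; eigenvalue ratio; monitoring; solution path; packing numbers.

## 1 Introduction

The likelihood of a normal mixture with unrestricted covariance matrices is unbounded, and it may have many local maximizers. A common remedy is to bound the ratio between the largest and smallest covariance eigenvalues by a constant $c$ (Hathaway 1985; Ingrassia and Rocci 2007). García-Escudero et al. (2015) proved existence and consistency of the resulting estimator and gave an efficient EM algorithm. Coretto and Hennig (2025) extended that theory, still for fixed $c$, to elliptical components.

Since a suitable $c$ is seldom known, García-Escudero et al. (2015, Section 6) recommend *monitoring* the fit as $c$ varies. Fits whose assignments differ by less than a tolerance $\varepsilon$ are identified, and the analyst examines those that remain. In their simulations, with $p\le 10$, between 1 and 13 remain. To shorten the list further, they suggest keeping only the *non-enforced* fits, whose eigenvalue ratio is strictly below $c$. Cerioli et al. (2018) developed such lists into an automatic procedure. A related proposal of Gallegos and Ritter (2009) examines local maximizers together with the constraint that each one requires.

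We ask whether the shortness of these lists can be guaranteed under assumptions as general as those of the consistency theorem. This is not an unreasonable hope. Only one scalar varies, and only global maximizers enter the list. Moreover, for a single component the path has only $O(p)$ pieces (Won et al. 2013).

The negative results that we know of do not answer the question. Améndola et al. (2016) construct univariate samples with arbitrarily many critical points, and Jin et al. (2016) construct poor local maximizers of a population likelihood. Such points need not be global maximizers for any $c$. The closest results are the exponentially long regularization paths of Gärtner et al. (2012) for support vector machines and of Mairal and Yu (2012) for the Lasso. Those papers count changes of an active set, however small the change in the fit. Here every two fits in the list must differ on a fixed fraction of the data.

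We show that, in the worst case, the list contains a fixed power of the largest possible number of essentially different two-component mixtures. Neither a narrow range of $c$ nor a large sample prevents this. The list can also remain exponentially long after the enforced fits are discarded.

Section 2 states the results. Section 3 presents the two examples on which they rest, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 Problem statement and main results

For $\theta=(\pi_g,\mu_g,\Sigma_g)_{g=1,2}$, write

$$q_g(z)=\log\big(\pi_g\varphi(z;\mu_g,\Sigma_g)\big),\qquad f_\theta=e^{q_1}+e^{q_2},\qquad h_\theta=(q_1-q_2)/2,$$

where $\varphi$ is the normal density on $\mathbb R^p$. The posterior probabilities are $\tau_1=(1+\tanh h_\theta)/2$ and $\tau_2=1-\tau_1$.

Let $\mathrm{ER}(\theta)$ be the largest of the $2p$ eigenvalues of $\Sigma_1,\Sigma_2$ divided by the smallest. For a distribution $P$, the set of *solutions* at $c$ is

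$$\mathcal M_c(P)=\operatorname*{argmax}_{\mathrm{ER}(\theta)\le c}L(\theta,P),\qquad L(\theta,P)=E_P\log f_\theta .$$

It is nonempty if $P$ has a finite second moment and is not concentrated on two points (García-Escudero et al. 2015, Proposition 2.1). A data set is identified with its empirical distribution. A solution is *non-enforced* if $\mathrm{ER}(\theta)<c$.

We use the two discrepancies of that paper:

$$\delta_P(\theta,\theta')=\min\big\{E_P|\kappa_\theta-\kappa_{\theta'}|,\ E_P|\kappa_\theta-(1-\kappa_{\theta'})|\big\},$$

where the assignment $\kappa_\theta$ is $1\{h_\theta>0\}$ for $\delta^{\rm Classif}$ and $\tau_1$ for $\delta^{\rm Mixt}$. All our statements hold for both. Two mixtures are *$\varepsilon$-different* if $\delta_P\ge\varepsilon$.

Throughout, $J=[c_-,c_+]$ is fixed, with $1<c_-<c_+<\infty$. We put $m=\lfloor p/2\rfloor$ and denote the first two blocks of $m$ coordinates of $z$ by $u$ and $v$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product.

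The first result says that the path of solutions can be prescribed.

**Theorem 2.1** *There are $p_0$ and $\kappa_0>0$, depending only on $J$, with the following property. Let $p\ge p_0$, let $U:J\to O(m)$ be continuous, and let $\eta>0$. Then there is a compactly supported distribution $P^*$ on $\mathbb R^p$ such that (a) and (b) hold for $P'=P^*$. Almost surely, they also hold when $P'$ is any sufficiently long initial segment of an i.i.d. sequence from $P^*$.*

*(a) For every $c\in J$ and every $\theta\in\mathcal M_c(P')$, suitably labelled, there are $A,B>0$ such that all coefficients of the polynomial*
$$h_\theta(z)-A(|u|^2-|v|^2)-B\,u^TU(c)v$$
*have absolute value at most $\eta B$.*

*(b) For all $c,c'\in J$, $\theta\in\mathcal M_c(P')$ and $\theta'\in\mathcal M_{c'}(P')$,*
$$\delta_{P'}(\theta,\theta')\ge\kappa_0\,\frac{\|U(c)-U(c')\|}{\sqrt m}-\eta .$$

For example, $U$ may be a Peano curve filling $SO(m)$, a set of dimension about $p^2/8$.

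Let $N_J(p,\varepsilon)$ be the largest number of pairwise $\varepsilon$-different elements of $\bigcup_{c\in J}\mathcal M_c(P')$, over all data sets $P'$ in $\mathbb R^p$.

**Theorem 2.2** *There are $\kappa_1>0$, depending only on $J$, and an absolute constant $C_1$ such that, for $p\ge p_0$ and $0<\varepsilon<1/2$,*
$$(\kappa_1/\varepsilon)^{m(m-1)/2}\le N_J(p,\varepsilon)\le (C_1/\varepsilon)^{(p+1)(p+2)/2}.$$
*In particular, $\log N_J(p,\varepsilon)\asymp p^2\log(1/\varepsilon)$ uniformly in $p\ge p_0$ and $\varepsilon\le\kappa_1^2$.*

The upper bound holds for every pairwise $\varepsilon$-different family of two-component normal mixtures, whether or not its members are solutions. The lower bound does not depend on how ties are broken: it uses distinct values of $c$, with an arbitrary solution at each.

This lower bound is informative only for small $\varepsilon$, and it needs large samples. The next result removes both restrictions and uses only non-enforced solutions, at the price of an exponent linear in $p$. Let $H(t)=-t\log t-(1-t)\log(1-t)$.

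**Theorem 2.3** *For every sufficiently large even $p$, depending on $J$, there is a data set of at most $4p^3$ points in $\mathbb R^p$, divided into $p$ groups of equal size, with the following property. For each of the $\frac12\binom p{p/2}$ ways of splitting the groups into two halves, there is a $c\in J$ at which every solution is non-enforced and classifies the data exactly according to that split.*

*For fixed $0<\varepsilon<1/2$, these solutions include $\exp\{(\log2-H(\varepsilon)-o(1))p\}$ pairwise $\varepsilon$-different ones as $p\to\infty$.*

For $\varepsilon=0.1$, the largest tolerance used for the lists in García-Escudero et al. (2015), this number eventually exceeds $1.44^p$.

## 3 Examples

Both constructions start from a distribution with many exactly tied global maximizers. A small perturbation then selects among them, as in Danskin (1966). The work consists in identifying all the global maximizers and in making one perturbation select differently at different values of $c$.

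### 3.1 A distribution with a large orbit of solutions

Let $\xi,\zeta$ be independent and uniform on the sphere of radius $\sqrt m$ in $\mathbb R^m$. Let $P_1,P_2,P_0$ be the laws of $(\xi,0)$, $(0,\zeta)$ and $(r\xi,r\zeta)$. If $p$ is odd, append a zero coordinate. Put

$$P=\frac{1-w}{2}(P_1+P_2)+wP_0,\qquad w=\frac{8}{(c_--1)r^4}.\tag{1}$$

The clusters $P_1$ and $P_2$ each occupy one component. The points of $P_0$ are equally close to both, and the components gain likelihood by tilting in opposite directions so as to divide them. The best tilt turns out to have all its singular values equal, which leaves an orthogonal matrix undetermined.

**Proposition 3.1** *Choose $r$ sufficiently large in terms of $J$, and then $p$ sufficiently large. For $c\in J$, every $\theta\in\mathcal M_c(P)$, suitably labelled, satisfies*
$$h_\theta(z)=A(|u|^2-|v|^2)+B\,u^TUv,\qquad U\in O(m),\tag{2}$$
*with $A\ge\kappa$ and $1/3\le Br^2\sqrt m\le C$. The constants $\kappa,C>0$ depend only on $J$. On $\mathbb R^{2m}$, the function $\log f_\theta-\log\cosh h_\theta$ depends on $\theta$ only through $(c,A,B)$. The set $\Gamma$ of pairs $(A,B)$ arising for $c\in J$ is compact, and $c$ is a continuous function of $(A,B)\in\Gamma$.*

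The last assertion allows additional observations to respond to the value of $c$ and to select $U$ accordingly.

### 3.2 A data set with many non-enforced solutions

Fix $\gamma>0$ with $1+2\gamma$ in the interior of $J$. Take a list of at most $4p^2$ vectors in $\{-1,1\}^p$ whose coordinates, under the uniform law on the list, are four-wise independent unbiased signs. The standard construction (Alon et al. 1986) takes $j$th coordinate $(-1)^{\mathrm{Tr}(ax_j+bx_j^3)}$. Here $a,b$ range over a field of characteristic two with between $p+1$ and $2p$ elements, and the $x_j$ are distinct nonzero elements.

Group $i$ is a copy of this list with its $i$th coordinate multiplied by $\sqrt{1+\gamma p}$. Let $P^\circ$ be the union of the $p$ groups.

**Proposition 3.2** *For large even $p$, $\mathcal M_{c_+}(P^\circ)$ consists exactly of the following mixtures $\theta_{\mathcal I}$, indexed by the sets $\mathcal I\subset\{1,\dots,p\}$ of size $p/2$. The weights are equal and the means are zero. The matrix $\Sigma_1$ is diagonal, with entries $\sigma_+$ on $\mathcal I$ and $\sigma_-$ elsewhere, and $\Sigma_2$ has these entries exchanged. The numbers $\sigma_\pm$ do not depend on $\mathcal I$, and $\sigma_+/\sigma_-\to1+2\gamma$. On the data, $\tau_1$ is within $p^{-3}$ of the indicator of the groups in $\mathcal I$.*

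A linear map close to the identity will keep these likelihoods tied while giving every split a different eigenvalue ratio. A second perturbation will then order the likelihoods in the same way as the ratios.

## 4 Discussion

The discrepancies satisfy the triangle inequality. Hence the lower bounds apply to any list that contains, for every solution, a mixture at discrepancy less than $\varepsilon/2$ from it. In particular, they apply to any grid of values of $c$ with that property, even an adaptively chosen one.

Approximating the optimal *likelihood* is much easier. Let $c<c'$, and take a solution at $c'$ whose smallest precision eigenvalue is $\lambda$. Truncating its precision eigenvalues at $c\lambda$ lowers $L$ by at most $(p/2)\log(c'/c)$. A logarithmic grid of $O(1+p/\eta)$ points therefore attains every optimal value on $J$ to within $\eta$. Thus the long lists necessarily contain essentially different clusterings with almost equal likelihoods.

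Our distributions are not normal mixtures, and we have not tried to make the thresholds on $p$ small. The results are therefore compatible with the short lists observed in practice, but they show that an explanation of those lists needs further assumptions on the data. We do not know whether non-enforced solutions alone can reach the exponent $p^2$ at a fixed tolerance.

## A Appendix: Proofs

### A.1 Preliminaries

The letters $C$ and $\kappa$ denote positive constants that depend only on $J$ and may change from line to line. Put $\ell(y)=\log\cosh y$.

At a solution with positive weights, stationarity in the weights, the means and the common scale gives

$$\pi_g=E\tau_g,\qquad \pi_g\mu_g=E[\tau_gz],\qquad p=\sum_gE\big[\tau_g(z-\mu_g)^T\Sigma_g^{-1}(z-\mu_g)\big].$$

Let $\lambda$ be the smallest eigenvalue of the two precision matrices, and let $M=E[zz^T]$. Since $|z-\mu_g|$ is at least the distance from $z$ to the span of $\mu_1,\mu_2$,

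$$\lambda\,(\operatorname{tr}M-2\|M\|_{\rm op})\le p.\tag{3}$$

A solution with a zero weight can be rewritten with two identical components of weight $1/2$. In proving Propositions 3.1 and 3.2 we may therefore assume positive weights.

**Lemma A.1** *Let $P_\nu\to P$ weakly, with all supports in one ball, and let $c_\nu\to c$. Suppose that $P$ is not concentrated on two points and that all elements of $\mathcal M_c(P)$ have positive weights. Then any sequence $\theta_\nu\in\mathcal M_{c_\nu}(P_\nu)$ has a subsequence converging to an element of $\mathcal M_c(P)$.*

**Proof:** Means of components with positive weight lie in the ball. Move any other mean into the ball. If $s_\nu$ is the smallest covariance eigenvalue, then
$$L(\theta_\nu,P_\nu)\le-\frac p2\log s_\nu-\frac{E_{P_\nu}\min_g|z-\mu_{g,\nu}|^2}{2c_\nu s_\nu}.$$
The left side is bounded below, by comparison with a standard normal. By compactness, the expectation on the right is eventually bounded away from zero. Hence $s_\nu$ stays in a compact subset of $(0,\infty)$, and a subsequence of $\theta_\nu$ converges.

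Every parameter feasible at $c$ is a limit of parameters feasible at $c_\nu$, so the limit belongs to $\mathcal M_c(P)$. Its weights are positive, so eventually no mean was moved. □

Multiplying $\xi$ by an independent radius with second moment one produces a standard normal vector. For symmetric traceless $M$, $b\in\mathbb R^m$ and $m\ge2$, this gives

$$E(\xi^TM\xi)^2=\frac{2m}{m+2}\|M\|^2,\qquad E|\xi^TM\xi|^3\le C\|M\|^3,\qquad E(b^T\xi)^4\le3|b|^4.\tag{4}$$

Define $\psi(y)=E\ell(\sqrt y\,\zeta_1)$. Since $y^2/2-y^4/12\le\ell(y)\le y^2/2$, we have $\psi(y)\le y/2$ and $\psi(1)\ge1/4$.

**Lemma A.2** *For every $b_0$ there is $\kappa(b_0)>0$ such that, for $m\ge2$ and every $m\times m$ matrix $M$ with $\|M\|\le b_0$,*
$$E\ell(\xi^TM\zeta)\le\psi(\|M\|^2)-\kappa(b_0)\big\|MM^T-m^{-1}\|M\|^2I\big\|^2.$$

**Proof:** The product formula for $\cosh$ gives $\ell(\sqrt y)=\sum_{j\ge0}\log\{1+y/((j+\frac12)^2\pi^2)\}$. This function has a strictly negative second derivative. By (4) and the Paley–Zygmund and Markov inequalities, $\Pr(1/2\le\zeta_1^2\le24)\ge1/24$. Thus $\psi$ is concave, and $\psi''\le-2\kappa'$ on $[0,b_0^2+1]$, with $\kappa'>0$ depending only on $b_0$.

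Put $y=\|M\|^2$, $M_0=MM^T-(y/m)I$ and $Y=\xi^TM_0\xi$. Then $EY=0$, $E\ell(\xi^TM\zeta)=E\psi(y+Y)$, and
$$\psi(y+Y)\le\psi(y)+\psi'(y)Y-\kappa'\frac{Y^2}{1+|Y|}.$$
Finally, Cauchy–Schwarz and (4) give
$$E\frac{Y^2}{1+|Y|}\ge\frac{(EY^2)^2}{EY^2+E|Y|^3}\ge\frac{\|M_0\|^2}{2+Cb_0^2}.\qquad\square$$

### A.2 Proof of Proposition 3.1

Here $C$ and $\kappa$ do not depend on $r$, and $o(1)$ refers to $m\to\infty$ with $r$ fixed. Write $E_j$ for expectation under $P_j$, and put
$$k=c-1,\qquad \beta=wr^2,\qquad \alpha=1-w+\beta.$$
Note that $\beta\asymp r^{-2}$.

Take a solution. By (3), $\lambda\le3$. If $p$ is odd, the means lie in $\mathbb R^{2m}$. Fischer's determinant inequality and optimality then force each precision matrix to be block diagonal, with last entry $c\lambda$. For either parity, the precision matrices on $\mathbb R^{2m}$ have the form $K_g=\lambda(I+kX_g)$ with $0\preceq X_g\preceq I$. Conversely, all such choices are feasible. Write

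$$X_1=\begin{pmatrix}D_1&G_1\\G_1^T&I-\bar D_1\end{pmatrix},\qquad X_2=\begin{pmatrix}I-\bar D_2&G_2\\G_2^T&D_2\end{pmatrix}.$$

From $X_g^2\preceq X_g$ we get $\|G_g\|^2\le\operatorname{tr}D_g$. Let $\rho_g=\log\det(I+kX_g)-m\log c$. Concavity of the logarithm and Fischer's inequality give

$$(\operatorname{tr}D_g-\operatorname{tr}\bar D_g)\log c\le\rho_g\le m\log\Big(1+\frac km\operatorname{tr}D_g\Big)-\frac kc\operatorname{tr}\bar D_g.\tag{5}$$

We omit from $q_g$ and $L$ an additive constant depending only on $c$ and $p$, so that
$$q_g=\log\pi_g+\tfrac p2\log\lambda+\tfrac12\rho_g-\tfrac12(z-\mu_g)^TK_g(z-\mu_g).$$
With $a=\frac12\log(\pi_1/\pi_2)$,

$$h=a+\frac{\rho_1-\rho_2-\mu_1^TK_1\mu_1+\mu_2^TK_2\mu_2}{4}+\frac{z^T(K_1\mu_1-K_2\mu_2)}2-\frac{\lambda k}4z^T(X_1-X_2)z.\tag{6}$$

Let $\chi(y)=\log(1+e^{-2y})$. Write $\log f_\theta$ as $q_1+\chi(h)$ under $P_1$, as $q_2+\chi(-h)$ under $P_2$, and as $(q_1+q_2)/2+\log2+\ell(h)$ under $P_0$. This yields

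$$L=L_0(\lambda)-Q+wE_0\ell(h)+R,\tag{7}$$

where
$$\begin{aligned}
L_0(\lambda)&=-(1-w)\log2+\tfrac p2\log\lambda-\tfrac12\lambda m(\alpha+c\beta),\\
Q&=\ell(a)+\tfrac14\sum_g\big[\mu_g^TK_g\mu_g+\lambda k(\alpha\operatorname{tr}D_g-\beta\operatorname{tr}\bar D_g)-\rho_g\big],\\
R&=\tfrac{1-w}2\big[E_1\chi(h)+E_2\chi(-h)\big]\ge0.
\end{aligned}$$
Taking $a,\mu_g,D_g,\bar D_g$ all zero shows that a solution has $L\ge\sup L_0$.

*Step 1: rough localization.* Since $|\mu_g|^2\le2r^2m$, (4) bounds the standard deviation of $q_g$ under $P_1$ or $P_2$ by $Cr\sqrt m$. Also $\log f_\theta\le Cm$ everywhere. Comparing with $L_0(2)$, we obtain

$$\log2-1-C\beta-o(1)\le\frac Lm\le\frac{1-w}2\sum_{j=1}^2\max_g\frac{E_jq_g}m+Cw+o(1).\tag{8}$$

Put $t=1+k\operatorname{tr}D_1/m$. By (5),
$$\frac{E_1q_1}m\le\Big[\log(\lambda t)-\frac{\lambda t}2\Big]-\frac{\log t}2-\frac{k\operatorname{tr}\bar D_1}{2cm}-\frac{\lambda|\mu_1|^2}{2m}+\frac{\log\pi_1}m+\frac1m.$$
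The bracket has its unique maximum, $\log2-1$, at $\lambda t=2$. The next four terms are nonpositive. The same inequality holds for every pair $(j,g)$, with the appropriate diagonal blocks.

By (8), for each $j$ some component comes within $C\beta$ of the bound $\log 2-1$, once $m$ is large. One component cannot do so for both values of $j$, since its upper left block would have trace both at most $C\beta m$ and at least $(1-C\beta)m$. After labelling the components, we conclude that

$$|\lambda-2|\le C/r,\qquad \operatorname{tr}D_g+\operatorname{tr}\bar D_g+|\mu_g|^2-\log\pi_g\le C\beta m.\tag{9}$$

*Step 2: localization independent of the dimension.* By (5), (6) and (9), $E_1h\ge\kappa m$. By (4), $E_1|h-E_1h|^3\le Cm^{3/2}$. Considering separately $h\ge\kappa m/2$ and $h<\kappa m/2$ gives
$$\chi(h)\le e^{-\kappa m}+Cm^{-2}|h-E_1h|^3.$$
The same argument applies to $-h$ under $P_2$. Therefore $R=o(1)$.

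Let $\Lambda=\ell(a)+\sum_g(|\mu_g|^2+\operatorname{tr}D_g+\operatorname{tr}\bar D_g)$. By (5) and (9),
$$Q\ge\ell(a)+\tfrac14\sum_g\big[\lambda|\mu_g|^2+k(\lambda\alpha-1)\operatorname{tr}D_g+k(c^{-1}-\lambda\beta)\operatorname{tr}\bar D_g\big]\ge\kappa\Lambda.$$
Under $P_0$, the multiple of $|u|^2-|v|^2$ in (6) vanishes. Moreover, $|a|\le C(\Lambda+\sqrt\Lambda)$ and $E_0|u^TG_gv|\le r^2\|G_g\|\le r^2\sqrt\Lambda$. Bounding the other terms directly gives $E_0|h|\le Cr^2(\Lambda+\sqrt\Lambda)$.

Now (7) and $L\ge L_0(\lambda)$ imply $\kappa\Lambda\le C\beta(\Lambda+\sqrt\Lambda)+o(1)$. For large $r$, and then large $m$,

$$\Lambda\le Cr^{-4}.\tag{10}$$

*Step 3: exact form of the solution.* By (10), $X_1$ and $X_2$ are within $Cr^{-2}$, in Frobenius norm, of $\operatorname{diag}(0,I)$ and $\operatorname{diag}(I,0)$ respectively. Let $\Pi_g$ be the spectral projection of $X_g$ for the eigenvalues above $1/2$. It is the orthogonal projection nearest to $X_g$, so it satisfies the same bound and has rank $m$.

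Let $F(y)=(1-\sqrt{1-4y})/2$, the smaller root of $F-F^2=y$. The identity $\Pi_g^2=\Pi_g$ gives
$$\Pi_1=\Pi(S_1),\qquad \Pi_2=I-\Pi(S_2),\qquad \Pi(S)=\begin{pmatrix}F(SS^T)&S\\S^T&I-F(S^TS)\end{pmatrix},$$
with $\|S_g\|\le Cr^{-2}$. Write $X_g-\Pi_g=Z_g^+-Z_g^-$, where $Z_g^+,Z_g^-\succeq0$ are supported on the kernel and the range of $\Pi_g$ respectively. Define

$$\begin{gathered}
N_g=\operatorname{tr}(Z_g^++Z_g^-),\qquad S=\tfrac12(S_1+S_2),\qquad \tilde S=\tfrac12(S_1-S_2),\\
\sigma^2=\|S\|^2/m,\qquad x=F(\sigma^2),\qquad F_u=\sum_gF(S_gS_g^T),\qquad F_v=\sum_gF(S_g^TS_g),
\end{gathered}$$

and $\bar x=\operatorname{tr}F_u/(2m)=\operatorname{tr}F_v/(2m)$. As $F$ is convex and $F'\ge1$, Jensen's inequality gives $m(\bar x-x)\ge\|\tilde S\|^2$. We shall show that the two nonnegative quantities
$$\Delta=a^2+m(\bar x-x)+\sum_g(|\mu_g|^2+N_g),\qquad V=\|SS^T-\sigma^2I\|^2=\|S^TS-\sigma^2I\|^2$$
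vanish. To do so, compare the solution with the mixture that has the same $\lambda$, equal weights, zero means and $X_1=I-X_2=\Pi(\sigma I)$. Its terms in (7) are marked by a star.

First consider $Q$. The eigenvalues of $X_g$ give
$$\rho_g\le k\operatorname{tr}Z_g^+-(k/c)\operatorname{tr}Z_g^-,\qquad |\rho_g|\le kN_g.$$
The matrix $\operatorname{diag}(\alpha I,\beta I)$ is within $Cr^{-2}$ of $I-\Pi_1$ in operator norm. The same holds for $\operatorname{diag}(\beta I,\alpha I)$ and $I-\Pi_2$. Hence
$$\alpha\operatorname{tr}D_g-\beta\operatorname{tr}\bar D_g\ge(1-w)\operatorname{tr}F(S_gS_g^T)+\operatorname{tr}Z_g^+-Cr^{-2}N_g.$$
Since $\lambda$ is close to 2 and $a$ is bounded,

$$Q\ge Q^*+\kappa\Delta,\qquad Q^*=\tfrac12\lambda k(1-w)mx.\tag{11}$$

Next split (6) as $h=h_0+e_1+e_2$, where
$$\begin{aligned}
h_0&=\tfrac{\lambda k}4(1-2x)(|u|^2-|v|^2)-\lambda k\,u^TSv,\\
e_1&=a+\tfrac12z^T(K_1\mu_1-K_2\mu_2)-\tfrac{\lambda k}4\big[u^T(F_u-2\bar xI)u-v^T(F_v-2\bar xI)v\big].
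\end{aligned}$$
The remainder $e_2$ consists of bounded multiples of $\rho_g$, $\mu_g^TK_g\mu_g$, $z^TZ_g^\pm z$ and $(\bar x-x)(|u|^2-|v|^2)$. Since $F'\le2$ on the relevant range,
$$\|F_u-2\bar xI\|\le\|F_u-2xI\|\le2\sum_g\|S_gS_g^T-\sigma^2I\|\le C\big(\sqrt V+r^{-2}\|\tilde S\|\big),$$
and likewise for $F_v$. Using (4), we get

$$E_j(e_1^2+|e_2|)\le C(r^2\Delta+r^4V),\qquad j=0,1,2.\tag{12}$$

Under $P_0$, the function $h_0$ is odd in each of $u$ and $v$, while $e_1$ is a function of $u$ plus a function of $v$. Thus $E_0[e_1\tanh h_0]=0$. We have
$$\ell(h)\le\ell(h_0)+e_1\tanh h_0+e_1^2/2+|e_2|.$$
Lemma A.2 applies to $\lambda kr^2S$, whose norm $b=\lambda kr^2\sigma\sqrt m$ is at most $C$. It gives

$$E_0\ell(h)\le\psi(b^2)-\kappa r^8V+C(r^2\Delta+r^4V),\qquad E_0\ell(h^*)=\psi(b^2).\tag{13}$$

On the supports of $P_1$ and $P_2$ we have $h_0=h^*=y_0$ and $h_0=h^*=-y_0$ respectively, where $y_0=\lambda k(1-2x)m/4\ge\kappa m$. On these supports, also $|e_1|+|e_2|\le Cr^{-2}m\le y_0/2$. Both $|\chi'|$ and $\chi''$ are at most $4e^{-y_0}$ on $[y_0/2,\infty)$. In the expansion of $R$ about $y_0$, the terms linear in $e_1$ cancel, because $E_1e_1=E_2e_1=a$. Therefore

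$$R\le R^*+Ce^{-\kappa m}(r^2\Delta+r^4V).\tag{14}$$

Insert (11), (13) and (14) in (7), and recall that $w\asymp r^{-4}$. Then
$$0\le L-L^*\le-\kappa\Delta-\kappa r^4V+C(r^{-4}+e^{-\kappa m})(r^2\Delta+r^4V).$$
For large $r$, and then large $m$, this forces $\Delta=V=0$. So the weights are equal, the means vanish, and $X_1=I-X_2=\Pi(-\sigma U)$ for some $U\in O(m)$. This is (2), with $A=\lambda k(1-2x)/4\ge\kappa$ and $B=\lambda k\sigma$.

*Step 4: the tilt is not zero.* For mixtures of this form, with $\lambda\ge1$ fixed, the bound $F(y)\le2y$ and (1) give $Q\le b^2/(kr^4)\le wb^2/8$. The choice $b=1$ therefore achieves
$$L-L_0(\lambda)\ge w\big(\psi(1)-1/8\big)\ge w/8.$$
At the solution, $L-L_0(\lambda)\le wb^2/2+o(1)$. Hence $Br^2\sqrt m=b\ge1/3$ for large $m$.

*Step 5: recovering $c$.* Since $(1-2x)^2+4\sigma^2=1$, we have $\lambda k=2\sqrt{4A^2+B^2}$. Up to a constant depending on $c$ and $p$,
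$$\log f_\theta(z)=\tfrac p2\log\lambda-\tfrac14\lambda(1+c)|z|^2+\ell(h_\theta(z))\qquad\text{on }\mathbb R^{2m}.$$
This proves the assertion about $\log f_\theta$. Stationarity in $\lambda$, with $X_1,X_2$ fixed, gives
$$\frac{c+1}{c-1}=\frac{p+2E_P[h_\theta\tanh h_\theta]}{\sqrt{4A^2+B^2}\;E_P|z|^2}.$$
By rotation invariance, the right side is a continuous function of $(A,B)$ alone, and hence so is $c$. Compactness of $\Gamma$ follows from Lemma A.1 with $P_\nu=P$. □

### A.3 Prescribing the path and counting solutions

From now on $r$ and $w$ are fixed in terms of $J$, and $P$ is given by (1). The maps $v\mapsto Ov$, $O\in O(m)$, preserve $P$ and the constraint. In the orbit of a solution under these maps, $(c,A,B)$ is fixed and $U$ takes every value in $O(m)$.

**Lemma A.3** *Given a continuous $U(\cdot):J\to O(m)$ and $\eta>0$, there is a compactly supported distribution $\tilde P$ with the following property. If $c\in J$ and $\theta\in\mathcal M_c(P)$ maximizes $L(\cdot,\tilde P)$ on its orbit, then its matrix $U$ in (2) satisfies $\|U-U(c)\|\le\eta/4$.*

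**Proof:** Let $u_0,v_0$ be independent uniform unit vectors in $\mathbb R^m$, and let $\omega=u_0^Tv_0$. For $y\in\mathbb R^2$, define on $\Gamma$ the function
$$\phi_y(A,B)=E\big[\omega\,\ell(Ay_1+By_2\omega)\big].$$
The closed linear span of these functions in $C(\Gamma)$ contains their partial derivatives at $y=0$, namely
$$\ell^{(i+j)}(0)\,E[\omega^{j+1}]\,A^iB^j.$$
All odd Taylor coefficients of $\tanh$ are nonzero. Hence the span contains $A^iB^j$ whenever $i$ and $j$ are odd. Since $A,B>0$ on the compact set $\Gamma$, the Stone–Weierstrass theorem shows that the span is all of $C(\Gamma)$.

By Proposition 3.1, $U(c)$ is a continuous function of $(A,B)\in\Gamma$. We can therefore find points $y^1,\dots,y^N$ and matrices $W_1,\dots,W_N$ such that
$$W(A,B)=\sum_l\phi_{y^l}(A,B)W_l\quad\text{satisfies}\quad\|W(A,B)-U(c)\|\le\eta/8\ \text{ on }\Gamma.$$
By taking complex square roots, choose real $s_l,t_l$ with $(s_l^2-t_l^2,\,s_lt_l)=y^l$.

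Define $\tilde P$ as follows. Choose $l$ uniformly. Draw $(u_0,v_0)$ with density $1+\vartheta u_0^TW_lv_0$ with respect to the uniform law, where $\vartheta>0$ is small enough for these densities to be positive. Return $(s_lu_0,t_lv_0)$.

Under the uniform law, rotation invariance gives
$$E\big[g(u_0^TUv_0)\,u_0v_0^T\big]=m^{-1}E[\omega g(\omega)]\,U$$
for every continuous $g$. It follows that, on the orbit of $\theta$,
$$L(\cdot,\tilde P)=\text{constant}+\frac{\vartheta}{mN}\langle U,W(A,B)\rangle.$$
A maximizing $U$ is thus a point of $O(m)$ nearest to $W(A,B)$. It lies within $\eta/8$ of $W(A,B)$, and so within $\eta/4$ of $U(c)$. □

**Lemma A.4** *Any two elements of $\bigcup_{c\in J}\mathcal M_c(P)$ satisfy $\delta_P(\theta,\theta')\ge\kappa_0\|U-U'\|/\sqrt m$, where $\kappa_0\in(0,1/4]$ depends only on $J$.*

**Proof:** Label both mixtures as in (2). Their posteriors $\tau_1$ are close to 1 under $P_1$ and close to 0 under $P_2$. The second term in the definition of $\delta_P$ is therefore at least $1/2$. For the first term, it suffices to bound the contribution of $P_0$, whose weight $w$ is now a constant.

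For $\delta^{\rm Classif}$, condition on $\zeta$. The signs of $\xi^TU\zeta$ and $\xi^TU'\zeta$ differ with probability $1/\pi$ times the angle between $U\zeta$ and $U'\zeta$. This probability is at least $|(U-U')\zeta|/(\pi\sqrt m)$. By (4), $E|M\zeta|^4\le3\|M\|^4$ for every $M$, so Hölder's inequality gives $E|M\zeta|\ge\|M\|/\sqrt3$. The claim follows.

For $\delta^{\rm Mixt}$, under $P_0$ we have $h=b\,\xi^TU\zeta/\sqrt m$ and $h'=b'\xi^TU'\zeta/\sqrt m$, with $b,b'\in[1/3,C]$. Hence
$$s^2:=E_0(h-h')^2=(b-b')^2+bb'\|U-U'\|^2/m\ge\|U-U'\|^2/(9m).$$
Also $E_0(h-h')^4\le9s^4$ by (4). By the Paley–Zygmund inequality, $|h-h'|\ge s/2$ with probability at least $1/16$. By Chebyshev's inequality, $\max(|h|,|h'|)>8C$ with probability at most $1/32$. Since the derivative of $\tanh$ is bounded below on $[-8C,8C]$, we get $E_0|\tanh h-\tanh h'|\ge\kappa s$. □

**Proof of Theorem 2.1:** Take $\tilde P$ from Lemma A.3, and fix a ball containing the supports of $P$ and $\tilde P$. We claim that, for small $s>0$, (a) and (b) hold for every $P'$ on this ball whose 1-Wasserstein distance from $(1-s)P+s\tilde P$ is at most $s^2$. The theorem then follows with $P^*=(1-s)P+s\tilde P$, because empirical distributions converge almost surely in that distance.

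Suppose the claim fails along $s_\nu\to0$, with distributions $P'_\nu$, constants $c_\nu,c'_\nu$ and solutions $\theta_\nu,\theta'_\nu$. By Lemma A.1, we may assume that the constants converge to $c,c'$, and that the solutions converge to $\theta\in\mathcal M_c(P)$ and $\theta'\in\mathcal M_{c'}(P)$.

Log-densities with parameters in a compact set are uniformly Lipschitz on the ball. Let $O\theta_\nu$ be the image of $\theta_\nu$ under $v\mapsto Ov$. Optimality of $\theta_\nu$ and invariance of $P$ give
$$0\le L(\theta_\nu,P'_\nu)-L(O\theta_\nu,P'_\nu)=s_\nu\big[L(\theta_\nu,\tilde P)-L(O\theta_\nu,\tilde P)\big]+o(s_\nu).$$
So $\theta$ maximizes $L(\cdot,\tilde P)$ on its orbit, and $\|U-U(c)\|\le\eta/4$. The same holds for $\theta'$. Since $B>0$ and $U(\cdot)$ is continuous, (a) holds for large $\nu$.

The zero sets of $h_\theta$ and $h_{\theta'}$ are $P$-null. Therefore $\delta_{P'_\nu}(\theta_\nu,\theta'_\nu)\to\delta_P(\theta,\theta')$ for both discrepancies. By Lemma A.4, (b) also holds for large $\nu$, a contradiction. □

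**Proof of Theorem 2.2:** Haussler (1995) proved the following bound. In a class of $[0,1]$-valued functions of pseudo-dimension $d$, any subset whose $L^1$ distances under a probability measure all exceed $t\in(0,1)$ has at most $e(d+1)(2e/t)^d$ elements.

Our assignments are obtained by applying a fixed nondecreasing function to polynomials of degree at most two. Their pseudo-dimension is therefore at most $(p+1)(p+2)/2$. A pairwise $\varepsilon$-different family contains at most one mixture with a zero weight. Taking $t=\varepsilon/2$ gives the upper bound.

For the lower bound, put $d=m(m-1)/2$. The group $SO(m)$ contains at least $(Ct)^{-d}$ points at mutual distances at least $t\sqrt m$. Such estimates are standard (see Szarek 1998), and we include a short argument.

Let $Y$ be skew-symmetric, with independent $N(0,\kappa/m)$ entries above the diagonal. For a small absolute $\kappa$, we have $\|Y\|_{\rm op}\le1$ with probability at least $1/2$. Bounding the density by its maximum shows that any ball of radius $t\sqrt m$ has probability at most $(Ct)^d$. A maximal $t\sqrt m$-separated subset of $\{\|Y\|_{\rm op}\le1\}$ therefore has the required size. The Cayley map $Y\mapsto2(I-Y)^{-1}-I$ sends this subset into $SO(m)$. It does not decrease distances, because its increments are $2(I-Y)^{-1}(Y-Y')(I-Y')^{-1}$ and $\|I-Y\|_{\rm op}\le\sqrt2$.

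Take $t=2\varepsilon/\kappa_0$. As $SO(m)$ is path connected, there is a continuous curve on $J$ through all these points. Theorem 2.1(b) with $\eta=\varepsilon$ completes the proof. □

### A.4 Non-enforced solutions

**Proof of Proposition 3.2:** Take a solution at $c_+$, and put $K_g=\Sigma_g^{-1}$. Since $E[zz^T]=(1+\gamma)I$, (3) gives $K_g\preceq2c_+I$. Let $t_{gj}$ be the average of $\tau_g$ over group $j$. Put
$$t_j=t_{1j},\qquad V=\frac1p\sum_jt_j(1-t_j)\le\pi_1\pi_2,\qquad M_g=E[\tau_gzz^T]/\pi_g.$$
The diagonal entries of $M_g$ are $1+\gamma t_{gj}/\pi_g$.

The functions $z_j$ and $z_jz_l$ ($j<l$) are orthogonal, have mean zero in every group, and have second moments at most $1+2\gamma$. The average within-group variance of $\tau_g$ is at most $V$. Bessel's inequality therefore gives
$$|\mu_g|^2+\|M_g^{\rm off}\|^2\le CV/\pi_g^2,$$
where "off" denotes the off-diagonal part.

Strong concavity of $\log\det$ on $\{0\prec K\preceq2c_+I\}$ gives $\log\det K_g\le\sum_j\log(K_g)_{jj}-\kappa\|K_g^{\rm off}\|^2$. It follows that
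$$\log\det K_g-\operatorname{tr}K_g(M_g-\mu_g\mu_g^T)\le-p-\sum_j\log(M_g)_{jj}+CV/\pi_g^2.$$
Now use the identity $\log f_\theta=\tau_1q_1+\tau_2q_2+H(\tau_1)$ and the concavity of $H$. Omitting the constant $-\frac p2\log(2\pi e)$ from $L$, we obtain

$$L\le-\frac12\sum_j\Phi(t_j)-H(\pi_1)+\frac1p\sum_jH(t_j)+\frac{CV}{\pi_1\pi_2},\tag{15}$$

where $\Phi(t)=\pi_1\log(1+\gamma t/\pi_1)+\pi_2\log(1+\gamma(1-t)/\pi_2)$.

We have $\Phi''\le-\gamma^2/(1+\gamma)^2$. The function $G(y)=y^2\log(1+\gamma/y)$ is strongly convex on $(0,1]$, since
$$G''(y)=-2\log(1-s)-2s-s^2\ge\tfrac23s^3,\qquad s=\gamma/(y+\gamma).$$
Comparing $\Phi$ with its chord on $[0,1]$ gives
$$\frac1p\sum_j\Phi(t_j)\ge G(\pi_1)+G(\pi_2)+\kappa V\ge2G(\tfrac12)+\kappa\big[(\pi_1-\tfrac12)^2+V\big].$$
On the other hand, fitting one component to each half of the groups gives $L\ge-pG(1/2)-\log2$. Together with (15), this yields
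$$\kappa p\big[(\pi_1-\tfrac12)^2+V\big]\le\log2-H(\pi_1)+\frac1p\sum_jH(t_j)+\frac{CV}{\pi_1\pi_2}.$$

The right side is bounded, so $\pi_1\to1/2$. For large $p$, the last term and $\log2-H(\pi_1)\le4(\pi_1-1/2)^2$ can be absorbed into the left side. Next apply $H(t)\le2y\,t(1-t)+e^{-y}$, valid for $y\ge0$, with $y$ a small multiple of $p$. We conclude that
$$(\pi_1-\tfrac12)^2+V\le e^{-\kappa p}.$$
There are only polynomially many observations. Hence, for some $\mathcal I$ of size $p/2$, the vector of posteriors $\tau_1$ belongs to the set $\mathcal C_{\mathcal I}$ of $[0,1]$-valued vectors within $p^{-3}$, in the maximum norm, of the indicator of the groups in $\mathcal I$.

The weighted covariance matrices computed from a vector in $\mathcal C_{\mathcal I}$ have eigenvalue ratio $1+2\gamma+o(1)<c_+$. The unconstrained M-step is thus feasible. Its maximizer is unique, so the solution is a fixed point of unconstrained EM.

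Put $s_j=1$ for $j\in\mathcal I$ and $s_j=-1$ otherwise. The M-step applied to the indicator gives
$$h(z)=\frac{\gamma}{2(1+2\gamma)}\sum_js_jz_j^2,$$
and the sum equals $\gamma ps_i$ on group $i$. All observations have $|z|^2=(1+\gamma)p$. So, on $\mathcal C_{\mathcal I}$, the values of $h$ produced by the M-step are $Cp^2$-Lipschitz functions of the vector, in the maximum norm. In particular, they have the appropriate signs and absolute values at least $\kappa p$. The EM map on posteriors therefore sends $\mathcal C_{\mathcal I}$ into itself, with Lipschitz constant at most $Cp^2e^{-\kappa p}<1$. It has a unique fixed point there.

The map also preserves the segment of vectors equal to $1-y$ on the groups in $\mathcal I$ and to $y$ on the others, for $0\le y\le p^{-3}$. Its action on $y$ does not depend on $\mathcal I$. The fixed point lies on this segment, and it gives $\theta_{\mathcal I}$ with $\sigma_+=1+2\gamma(1-y)$ and $\sigma_-=1+2\gamma y$. Finally,

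$$\log f_{\theta_{\mathcal I}}(z)=d_0-d_1|z|^2+\ell\Big(d_2\sum_js_jz_j^2\Big),\tag{16}$$

where $d_0$, $d_1$ and $d_2>0$ do not depend on $\mathcal I$. All the $\theta_{\mathcal I}$ thus have the same likelihood, so all are solutions. □

**Proof of Theorem 2.3:** Represent each split by the half $\mathcal I$ that contains 1. The numbers $a(\mathcal I)=\sum_{j\in\mathcal I}2^{-j}$ are distinct. List the sets as $\mathcal I_1,\dots,\mathcal I_N$ in increasing order of $a(\mathcal I)$.

*Separating the eigenvalue ratios.* Let $T=(I+bb^T)^{1/2}$, where $b_j^2=\eta2^{-j}$, and apply $T$ to the data and to the mixtures. This changes all log-likelihoods by the same constant.

Let $\Sigma$ be either covariance matrix of $\theta_{\mathcal I}$. The eigenvalues of $T\Sigma T$ are those of $\Sigma+\Sigma^{1/2}bb^T\Sigma^{1/2}$. The smallest remains $\sigma_-$, since that eigenvalue of $\Sigma$ is multiple. The largest is the root $y>\sigma_+$ of
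$$\frac{\sigma_+t}{y-\sigma_+}+\frac{\sigma_-(|b|^2-t)}{y-\sigma_-}=1,$$
where $t$ is the sum of the $b_j^2$ over the coordinates of variance $\sigma_+$. This root is strictly increasing in $t$. As $1\in\mathcal I$, the first component has the larger $t$, namely $\eta a(\mathcal I)$. Consequently the ratios $r_l=\mathrm{ER}(T\theta_{\mathcal I_l})$ are strictly increasing in $l$. They all tend to $\sigma_+/\sigma_-$ as $\eta\to0$.

For small $\eta$, we can therefore choose constants with
$$c_-<r_1<c_1<r_2<c_2<\dots<r_N<c_N<c_+/(1+|b|^2).$$
A mixture feasible at $c_l$ is mapped by $T^{-1}$ to one feasible at $c_+$. By Proposition 3.2, up to labelling,
$$\mathcal M_{c_l}(TP^\circ)=\{T\theta_{\mathcal I_1},\dots,T\theta_{\mathcal I_l}\}.$$

*Breaking the ties.* Before applying $T$, multiply coordinate $j$ of each point of group 1 by $(1+\eta'2^{-j})^{1/2}$, for every $j\ge2$. Uniformly on compact parameter sets, the new log-likelihood is
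$$L(\theta,TP^\circ)+\eta'\dot L(\theta)+o(\eta'),$$
with $\dot L$ continuous. By (16),
$$\dot L(T\theta_{\mathcal I})=\text{constant}+\frac{2d_2}{p}\tanh(d_2\gamma p)\,a(\mathcal I).$$
By Lemma A.1, as $\eta'\to0$, every sequence of solutions at $c_l$ has a subsequence converging to a point of $\mathcal M_{c_l}(TP^\circ)$. Comparing likelihoods shows that this point maximizes $\dot L$ on that set, so it is $T\theta_{\mathcal I_l}$.

There are finitely many values of $l$. Hence, for one sufficiently small $\eta'>0$ and every $l$, all solutions at $c_l$ have eigenvalue ratio below $c_l$. Suitably labelled, they also have posteriors within $1/p$ of the indicator of the groups in $\mathcal I_l$. This proves the first assertion.

*Counting.* Suppose that the symmetric difference of two of the sets has size between $\varepsilon p+2$ and $p-\varepsilon p-2$. Then the corresponding solutions are $\varepsilon$-different for both discrepancies. In a greedy selection, each chosen set excludes at most $2\exp\{pH(\varepsilon+2/p)\}$ sets. Since $N\ge2^{p-1}/(p+1)$, the stated count follows. □
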